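# The Strength of Empirical Convexity: *sharp codelength penalties for classifiers and for probability models*

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grünwald (2011) tests a fitted hypothesis by measuring how much log-likelihood is gained, at learning rate $\eta$, by mixing it with a second hypothesis. His generalization bounds charge $L/(\eta n)$ for codelength $L$, even when the gain is zero. We determine how far this charge can be lowered for countable models with likelihood ratios at most $e$. Let the gain be at most $\gamma L$ with $\gamma\le1$, and let $L$ be large enough to absorb the confidence and $\log n$ terms. For classifiers, the factor $1/\eta$ can be replaced by $\eta^{-1/2}+\gamma^{1/3}/\eta$, with no assumption on the noise. For general models it can be replaced by $1/(\eta\log(e/\max\{\eta,\gamma\}))$. Examples show that both factors are optimal up to constants for small $\eta$ and large enough $L$ and $n$; for classifiers we also need $\max\{\gamma,1/L\}\ge e^{-1/\eta}$. The improvement for classifiers comes from isoperimetry on the discrete cube.

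## 1. Introduction

**1. Convexity in the Population.** Selecting a hypothesis of codelength $L$ from $n$ observations costs about $\sqrt{L/n}$ in the worst case. Now suppose that, once likelihoods are raised to a power $\eta$, the best hypothesis cannot be improved in expectation by mixing it with others. This is the *central condition* (van Erven et al., 2015), and it reduces the cost to $L/(\eta n)$. For $\sqrt{L/n}\le\eta\le1/2$ no estimator does better in the worst case, even in classification (Massart and Nédélec, 2006).

**2. Convexity in the Sample.** Grünwald (2011) proposed to check the condition on the data. He computes the log-likelihood gained by mixing the selected hypothesis with one competitor. Up to constants and remainder terms, his bounds then charge $(L+\mathrm{GAIN})/(\eta n)$. In view of the minimax result, one would expect a gain far below $L$ to be worth no more than a gain of order $L$.

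This expectation is wrong. For a classifier with zero gain and large enough codelength, the correct charge is $L/(\sqrt\eta\,n)$. At $\eta=\sqrt{L/n}$, the central condition gives nothing beyond the worst-case bound $(L/n)^{1/2}$. Its sample version certifies $(L/n)^{3/4}$, up to remainder terms.

**The Role of Binary Losses** The following picture is informal. A classifier made of $L$ majority votes, each on $m$ noisy labels, overfits by about $L\sqrt m$ errors. Its closest votes are won by one label out of $m$, so zero gain should force $m\lesssim1/\eta$. A real-valued parameter can instead follow the data in small steps. This permits $m\approx1/\eta^2$, at a cost of $\log(1/\eta)$ nats per parameter. Our main task is to prove that no model behaves worse than these two.

**Overview of Results** Theorems 1 and 2 bound the excess risk and the generalization gap when likelihood ratios are at most $e$. Suppose the gain is at most $\gamma L$ with $\gamma\le1$, and the confidence level $1-e^{-K}$ satisfies

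$$K+\log 2n\le L\max\{\gamma,\eta^{3/2}\}.\tag{1}$$

Then the coefficient of $L/n$ is as follows, up to absolute constants.

| | Grünwald (2011) | general models | classifiers |
|---|---|---|---|
| gain $0$ | $\dfrac1\eta$ | $\dfrac1{\eta\log(e/\eta)}$ | $\dfrac1{\sqrt\eta}$ |
| gain $\le\gamma L$ | $\dfrac1\eta$ | $\dfrac1{\eta\log(e/\max\{\eta,\gamma\})}$ | $\dfrac1{\sqrt\eta}+\dfrac{\gamma^{1/3}}\eta$ |

Theorem 3 gives matching lower bounds for the last two columns. They hold for small $\eta$ and large enough $L$ and $n$, and for classifiers they require $\max\{\gamma,1/L\}\ge e^{-1/\eta}$. They are attained by Grünwald's safe estimator itself. Example 6 shows that our bound can also be polynomially smaller than the fixed point of a local Rademacher analysis.

**Related Work — Bounds That Look at the Competitors** Later work on the central condition includes the safe Bayesian (Grünwald, 2012) and extensions to unbounded losses (Grünwald and Mehta, 2020). There, complexity is divided by the learning rate. The same holds for the empirical PAC-Bayesian bounds of Audibert (2004), Catoni (2007) and Mhammedi et al. (2019). Localization (Bartlett et al., 2005; Koltchinskii, 2006) and locally simultaneous inference (Zrnic and Fithian, 2022, 2024) charge for the set of plausible winners. To our knowledge, none of this work obtains a coefficient of smaller order than $1/\eta$ from empirical convexity at rate $\eta$.

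The closest precedent is *rank verification*. A winner that is well separated from each rival needs no multiplicity correction in certain parametric families (Gutmann and Maymin, 1987; Hung and Fithian, 2019), including Gaussian vectors with any known covariance (Sood, 2025). Our setting is distribution-free, and Theorem 3 shows that in it a term linear in $L$ survives even at zero gain.

We find near-optimal competitors by perturbing the noise, as in the work on multiple peaks of Gaussian fields by Chatterjee (2014) and Ding et al. (2015). Our isoperimetric tool is due to Talagrand (1993), who strengthened a theorem of Margulis (1974). From it we derive a square-root lower bound on noise sensitivity. Bounds of that shape are known under a low-influence assumption (Mossel et al., 2010); we need one with the vertex boundary as an additive error.

## 2. The Mixing Gain

**Preliminaries** The observations $Z_i=(X_i,Y_i)$, $i\le n$, are i.i.d. from $P^*$. The model $\mathcal P$ is a countable set of conditional densities with a positive prior $w$. Put $\ell_p(x,y)=-\log p(y\mid x)$, up to an additive constant common to all $p$. We write $R(p)$ and $\hat R(p)$ for the expectation and sample mean of $\ell_p$, and $D^*(q\|p)=E(\ell_p-\ell_q)$.

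The codelength of $p$ is $L(p)=\lceil-\log w(p)\rceil$. The set $\mathcal P_L=\{p:L(p)\le L\}$ has at most $e^L$ elements. If it is nonempty, fix $q_L\in\mathcal P_L$ with $D^*(q_L\|p)\ge0$ for all $p\in\mathcal P_L$. Put $\mathrm{OPT}(p)=q_{L(p)}$.

The letters $c,C$ denote positive absolute constants that may change from line to line.

**Conditions** We assume throughout that $|\ell_p-\ell_{p'}|\le1$ almost surely for all $p,p'$. In Grünwald's notation this is $V\le e$. Any finite $V$ reduces to this case on rescaling the losses and $\eta$.

A *classification model* has $p_f(y\mid x)\propto e^{-\mathbf 1\{f(x)\ne y\}}$ for binary classifiers $f$. There we take $\ell$ to be the 0/1-loss, so that $D^*$ is the excess error probability.

**Gain** For $0<\eta\le1$ define

$$\mathrm{GAIN}_\eta(p)=\max_{p'\in\mathcal P_{L(p)},\ \lambda\in[0,1]}\ \sum_{i=1}^n\log\Big(1-\lambda+\lambda e^{-\eta(\ell_{p'}-\ell_p)(Z_i)}\Big).$$

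Grünwald's convexity lack equals $(c_\eta/\eta)(\mathrm{GAIN}_\eta(p)-2\log w(p))$, where $c_\eta$ is here of constant order. A classifier has zero gain exactly when every competitor in $\mathcal P_{L(p)}$ makes at least $e^\eta$ new errors on the sample for each error it repairs.

**Penalties** For $0\le\gamma\le1$ let

$$\kappa_{01}(\eta,\gamma)=\frac1{\sqrt\eta}+\frac{\gamma^{1/3}}\eta,\qquad \kappa_{\rm gen}(\eta,\gamma)=\frac1{\eta\log(e/\max\{\eta,\gamma\})}.$$

We write $\kappa$ for $\kappa_{01}$ in classification models and for $\kappa_{\rm gen}$ otherwise. Both satisfy

$$\max\{1,\sqrt\gamma/(2\eta)\}\le\kappa(\eta,\gamma)\le2/\eta.\tag{2}$$

Both change by at most a constant factor when $\eta$ or $\gamma$ does. Given $K\ge0$, define

$$G=\mathrm{GAIN}_\eta(p)+K+\log2n,\qquad \bar L=L(p)+G,\qquad \mathrm{PEN}_\eta(p)=\bar L\,\kappa(\eta,G/\bar L).$$

For classifiers this reads $\mathrm{PEN}_\eta(p)=\bar L/\sqrt\eta+\bar L^{2/3}G^{1/3}/\eta$.

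## 3. Generalization Bounds from a Small Gain

**Theorem 1 (Excess Risk Bound)** *Assume the conditions of Section 2 and let $K\ge0$. With probability at least $1-e^{-K}$, simultaneously for all $p\in\mathcal P$ and $\eta\in\{1,1/2,\dots,1/n\}$,*

$$D^*(\mathrm{OPT}(p)\|p)\le C\,\frac{\mathrm{PEN}_\eta(p)}n.$$

**Theorem 2 (Risk Bound)** *Suppose in addition that all losses lie in $[0,1]$. With probability at least $1-e^{-K}$, simultaneously for the same $p$ and $\eta$,*

$$R(p)\le\hat R(p)+C\,\frac{\mathrm{PEN}_\eta(p)}n+C\sqrt{\frac{\hat R(p)(K+\log2n)}n}.$$

Both right-hand sides are observable, and both $p$ and $\eta$ may be chosen from the data. By (2), the penalty never exceeds a constant times the convexity lack, plus $C(K+\log2n)/\eta$. Under (1), a gain of at most $\gamma L$ gives the coefficients in the table.

Grünwald's oracle bound splits the error into an approximation part and the estimation part $D^*(\mathrm{OPT}(p)\|p)$. Theorem 1 sharpens the estimation part. Theorem 2 sharpens his empirical bound. Its square-root term also vanishes with the empirical error, a feature he noted was missing from that bound.

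The minimax rate $L/(\eta n)$ is not contradicted. For small $\eta$, Theorem 1 says that $G$ is at least of order $L$ on the samples where an estimator suffers that rate, apart from an event of probability $e^{-K}$.

## 4. What Cannot Be Improved

**Theorem 3 (Lower Bounds)** *There are absolute constants $c,C>0$ with the following property. Let $0<\eta\le c$ and $0\le\gamma\le1$, and let $L,n$ be integers. Consider either of two cases:*

*(a) $\kappa=\kappa_{01}(\eta,\gamma)$, with $L\ge C$, $\ n\ge L\kappa^2$ and $\max\{\gamma,1/L\}\ge e^{-1/\eta}$;*

*(b) $\kappa=\kappa_{\rm gen}(\eta,\gamma)$, with $L\ge C\log(e/\eta)$ and $n\ge L/\eta^2$.*

*Then there are a distribution $P^*$ and a model with at most $e^L$ elements, uniform prior and losses in $[0,1]$, such that the following holds. With probability at least $c$, the maximum likelihood estimator $\hat p$ satisfies*

$$\mathrm{GAIN}_\eta(\hat p)\le\gamma L,\qquad D^*(\mathrm{OPT}(\hat p)\|\hat p)\ge c\,\frac{\kappa L}n,\qquad R(\hat p)-\hat R(\hat p)\ge c\,\frac{\kappa L}n.$$

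*In case (a) the model is a classification model that contains the Bayes classifier.*

Under a uniform prior, every two-part estimator maximizes the likelihood, and hence so does the safe estimator. Thus, under (1) and the conditions of Theorem 3, the penalty in Theorem 1 is optimal up to a constant.

The same is true of Theorem 2. At the smallest permitted $n$, for fixed $K$ and $L\gg\log^3n$, its square-root term is negligible compared with $\kappa L/n$. The condition $n\ge L\kappa^2$ in (a) only says that the penalty does not exceed the worst-case bound $\sqrt{L/n}$.

We describe the two constructions here and analyze them in Section 5.

**Example 4 [Majority votes with a shared tie-breaker]** The inputs are $x_1,\dots,x_d$, auxiliary inputs $a_1,\dots,a_d$, and one null input. The expected counts in a sample of size $n$ are

$$(x_j,0):\ \tfrac12(m+\sqrt m),\qquad (x_j,1):\ \tfrac12(m-\sqrt m),\qquad (a_j,0):\ \tfrac12.$$

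The remaining mass is on the null input, where every classifier is correct. For $\sigma\in\{0,1\}^d$ with $|\sigma|$ ones, let

$$f_\sigma(x_j)=\sigma_j,\qquad f_\sigma(a_j)=\mathbf 1\{j\le|\sigma|\}.$$

Without the auxiliary inputs, a single tied vote would make the gain positive. These inputs charge half an error on average for each one in $\sigma$. Because they are shared, they break all ties at once with constant probability.

**Example 5 [A quadratic loss whose minimizer lies on a grid]** Let $a,b$ be positive integers and $m=a^2$. Let $X\in\{0,\dots,d\}$ with $P^*(X=j)=m/n$ for $j\ge1$, and let $Y=0$ always. For $\theta\in\{0,1/b,\dots,1\}^d$, with $\theta_0=0$, put

$$\ell_\theta(x)=\frac12\Big(1-\theta_x+\frac1n\sum_{j=1}^d\big(m\theta_j+\tfrac a2\theta_j^2\big)\Big),\qquad p_\theta(0\mid x)=1-p_\theta(1\mid x)=e^{-\ell_\theta(x)}.$$

Counts are integers. So if $b=a$, the empirical minimizer over the whole cube $[0,1]^d$ always belongs to the model.

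**Example 6 [Comparison with localization]** There are classification problems with $L\asymp n^{4/5}$ in which, with probability tending to one, the empirical minimizer has zero gain at some $\eta\asymp n^{-1/10}$. For fixed $K$, Theorems 1 and 2 then certify an excess risk and a gap of $O(n^{-3/20})$. The convexity lack divided by $n$ is at least of order $n^{-1/10}$ at every learning rate. So is the largest fixed point of the Rademacher average of the empirical near-minimizers. The construction is in the appendix.

## 5. The Proofs

**Preliminary Results** Write

$$\Delta(p',p)=\sum_i(\ell_{p'}-\ell_p)(Z_i),\qquad Q(p',p)=\sum_i(\ell_{p'}-\ell_p)^2(Z_i).$$

**Proposition 7** *With both maxima taken over $p'\in\mathcal P_{L(p)}$,*

$$\max_{p'}\Big\{\frac{\eta^2}{10}Q(p',p)-\frac\eta2\Delta(p',p)\Big\}\le\mathrm{GAIN}_\eta(p)\le\max_{p'}\big\{\eta^2Q(p',p)-\eta\Delta(p',p)\big\}.$$

**Proof** For $|y|\le1$ we have $\log\frac{1+e^{-y}}2=-\frac y2+\log\cosh\frac y2\ge-\frac y2+\frac{y^2}{10}$. Also $\log(1-\lambda+\lambda e^{-y})\le\lambda(y^2-y)$. The right-hand maximum is nonnegative, since $p'=p$ is allowed. ■

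**Notation on the Cube** Let $\epsilon$ be uniform on $\{-1,1\}^N$, and let $\epsilon^{(i)}$ be $\epsilon$ with coordinate $i$ flipped. For a function $h$, let $\partial_ih$ be half the difference between its values at $\epsilon_i=1$ and $\epsilon_i=-1$, and let $E_ih$ be their average. Then $E[\epsilon_ih]=E\,\partial_ih$.

A *$t$-perturbation* $\epsilon'$ of $\epsilon$ resamples each coordinate independently with probability $t$.

We use three known inequalities. For the first two, see Boucheron et al. (2013). The third is due to Talagrand (1993), and a proof is included in the appendix.

* **(I)** If $h$ is convex and $\Lambda$-Lipschitz on $\mathbb R^N$, then $\log Ee^{\theta(h-Eh)}\le C\theta^2\Lambda^2$ for all real $\theta$.
* **(II)** If $\psi>0$ and $E\psi=1$, then $\mathrm{Ent}\,\psi:=E\psi\log\psi\le2E\sum_i(\partial_i\sqrt\psi)^2$.
* **(III)** If $0\le h\le1$, then $\mathrm{Var}\,h\le E\,Mh$, where $Mh(\epsilon)^2=\sum_i(h(\epsilon)-h(\epsilon^{(i)}))_+^2$.

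For $b:\{-1,1\}^N\to\{0,1\}$, the inner vertex boundary $\mathrm{bd}(b)$ is the set of $\epsilon$ with $b(\epsilon)=1$ and $b(\epsilon^{(i)})=0$ for some $i$.

**Lemma 8** *For every such $b$ and $0<t\le1$,*

$$\sqrt t\ \mathrm{Var}\,b\le20\big(P(b(\epsilon)\ne b(\epsilon'))+P(\mathrm{bd}(b))\big).$$

**Proof** Let $g(\epsilon)=E[b(\epsilon')\mid\epsilon]$ and $\zeta=P(b(\epsilon)\ne b(\epsilon'))=E|g-b|$. Put $\rho=1-t$.

Given $\epsilon$, the variables $\xi_i=(\epsilon_i'-\rho\epsilon_i)/\sqrt{1-\rho^2}$ are centered and orthonormal, and $\partial_ig=\rho(1-\rho^2)^{-1/2}E[b(\epsilon')\xi_i\mid\epsilon]$. Bessel's inequality gives $\sum_i(\partial_ig)^2\le1/(4t)$. Moreover,

$$g(\epsilon)-g(\epsilon^{(i)})=E[b(\epsilon')-b(\epsilon'^{(i)})\mid\epsilon]\le P(\epsilon'\in\mathrm{bd}(b)\mid\epsilon).\tag{3}$$

Let $h$ be $2g-1/2$ clipped to $[0,1]$. Then $Mh\le2/\sqrt t$ and $E|h-b|\le2\zeta$.

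If $Mh(\epsilon)>0$, then $g(\epsilon)>1/4$ and $g(\epsilon^{(i)})<3/4$ for some $i$. Either $g(\epsilon)\le7/8$, in which case $|g-b|\ge1/8$, or the right side of (3) exceeds $1/8$. By Markov's inequality, $P(Mh>0)\le8\zeta+8P(\mathrm{bd}(b))$. Now apply (III) and $\mathrm{Var}\,b\le\mathrm{Var}\,h+2E|h-b|$. ■

Next fix a nonempty $T\subset[-1,1]^N$ with $|T|\le e^L$ and $\|f\|^2\le r$ for all $f\in T$. Define

$$W=\max_{f\in T}\langle\epsilon,f\rangle,\qquad\Gamma=EW,\qquad S_u=\max_{f,g\in T}\big\{\langle\epsilon,f+g\rangle+u\|f-g\|^2\big\}-2W.$$

Thus $S_u$ is small when no two near-maximizers are far apart. It is nondecreasing in $u$, and $S_0=0$.

Let $\hat f$ be the first maximizer of $\langle\epsilon,f\rangle$ in a fixed ordering of $T$, and put $v=E\|\hat f-E\hat f\|^2\le r$. Taking $g=\hat f$ in $S_u$ gives

$$u\|f-\hat f\|^2\le S_u+W-\langle\epsilon,f\rangle\qquad(f\in T).\tag{4}$$

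For each $f$, the variable $\exp(\theta\langle\epsilon,f-E\hat f\rangle-\theta^2\|f-E\hat f\|^2/2)$ has mean at most one. Summing over $T$ and applying Jensen's inequality gives $\theta\Gamma-\theta^2v/2\le L$ for all $\theta$. Hence

$$\Gamma^2\le2Lv\le2Lr.\tag{5}$$

The next lemma gives the logarithmic improvement for general losses.

**Lemma 9** *For $0<\eta\le\tau\le1$, we have $\Gamma\log(1/\tau)\le C(ES_\eta/\tau+L/\eta)$.*

**Proof** Let $\pi_\beta(f)\propto e^{\beta\langle\epsilon,f\rangle}$ have mean $\mu$, and put $\delta_\beta=W-\langle\epsilon,\mu\rangle\ge0$. The function $\beta\mapsto\log\sum_fe^{\beta(\langle\epsilon,f\rangle-W)}$ takes values in $[0,L]$ for $\beta\ge0$ and has derivative $-\delta_\beta$. So $\int_0^\infty\delta_\beta\,d\beta\le L$.

Let $\eta\le\beta\le1$. As $\epsilon_i$ moves through $[-1,1]$, the derivative of $\mu_i$ is $\beta$ times the variance of $f_i$ under the current weights. These weights stay within a factor $e^4$ of their original values. Hence $\partial_i\mu_i\le e^4\beta\sum_f\pi_\beta(f)(f_i-\hat f_i)^2$. By (4),

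$$\Gamma=E\delta_\beta+\sum_iE\,\partial_i\mu_i\le(1+e^4)\frac\beta\eta\,(ES_\eta+E\delta_\beta).$$

Divide by $\beta$ and integrate over $[\eta,\eta/\tau]$. ■

For binary vectors much more is true. Roughly speaking, whenever another sign can change coordinate $i$ of the maximizer, its own sign can do so too. The total probability of the latter events is exactly $2\Gamma$.

**Lemma 10** *If $T\subset\{0,1\}^N$, then for $\eta>0$ and $0<t\le1$,*

$$\sqrt t\,v\le C\Big(\frac{ES_\eta+t\Gamma}\eta+\Gamma\Big).$$

**Proof** Scores are integers, so $\hat f$ is the unique maximizer of $\langle\epsilon,f\rangle+\omega_f$ for suitable fixed, distinct $\omega_f\in[0,1)$. Ignore coordinates that are constant on $T$. For the others put

$$\phi_i=\max_{f:f_i=1}\Big\{\sum_{j\ne i}\epsilon_jf_j+\omega_f\Big\}-\max_{f:f_i=0}\Big\{\sum_{j\ne i}\epsilon_jf_j+\omega_f\Big\}.$$

This is never an integer and does not depend on $\epsilon_i$. We have $\hat f_i=\mathbf 1\{\phi_i+\epsilon_i>0\}$. With $\rho_i=P(|\phi_i|<1)$ it follows that $E[\epsilon_i\hat f_i]=\rho_i/2$, and so $\sum_i\rho_i=2\Gamma$.

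Let $b_i=\mathbf 1\{\phi_i>-1\}$. It differs from $\hat f_i$ with probability $\rho_i/2$. Flipping one sign moves both maxima in the same direction, each by at most $2$. So $\phi_i$ changes by at most $2$, and $\mathrm{bd}(b_i)\subset\{|\phi_i|<1\}$. Apply Lemma 8 to each $b_i$, replace $b_i$ by $\hat f_i$, and sum:

$$\sqrt t\,v\le C\big(E\|\hat f(\epsilon)-\hat f(\epsilon')\|^2+\Gamma\big).$$

Finally, $E\langle\epsilon,\hat f(\epsilon')\rangle=(1-t)\Gamma$. Hence (4) gives $\eta E\|\hat f(\epsilon)-\hat f(\epsilon')\|^2\le ES_\eta+t\Gamma$. ■

A small gain may be a rare event, so we need a lower tail bound for $S_\eta$. The one given by (I) is too weak in the binary case.

**Lemma 11** *Let $T\subset\{0,1\}^N$ and $0<\eta\le1$. If $P(S_\eta\le s)\ge e^{-k}$, then*

$$ES_{\eta/2}\le C(s+k/\eta+\eta\Gamma+\eta^3r).$$

**Proof** Put $\Sigma=\int_0^1(1-y)S_{y\eta}\,dy$, so that $S_{\eta/2}/8\le\Sigma\le S_\eta$. Let the pair $(f^y,g^y)$ attain $S_{y\eta}$, and put

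$$\mu=\int_0^1(1-y)(f^y+g^y)\,dy\in\mathrm{conv}(T),\qquad\nu=\mu+\hat f.$$

For $y>0$, comparison with the pair $(f^y,\hat f)$ shows that $\|f^y-\hat f\|\le\|f^y-g^y\|$. The same holds for $g^y$. Also $\frac d{dy}S_{y\eta}=\eta\|f^y-g^y\|^2$ for almost all $y$. Integration by parts therefore yields

$$\|\mu-\hat f\|^2\le4\int_0^1(1-y)^2\|f^y-g^y\|^2dy=\frac{8\Sigma}\eta.$$

As functions of $\epsilon$, both $\Sigma+W$ and $W$ are convex, with subgradients $\mu$ and $\hat f$ respectively. Thus $\partial_i(\Sigma+W)$ is at least the value of $\mu_i$ at $\epsilon_i=-1$ and at most its value at $\epsilon_i=1$. The same holds for $W$ and $\hat f_i$. Consequently

$$0\le\partial_i\nu_i\le1,\qquad|\partial_i\Sigma|\le1,\qquad|\partial_i\Sigma|\le|\mu_i-\hat f_i|+2\partial_i\nu_i.$$

Squaring and summing gives

$$\sum_i(\partial_i\Sigma)^2\le\frac{16\Sigma}\eta+8\sum_i\partial_i\nu_i.\tag{6}$$

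For $0<\lambda\le\eta$, let $\psi=e^{-\lambda\Sigma}/Ee^{-\lambda\Sigma}$ and $\mathcal E=E[\psi\sum_i(\partial_i\Sigma)^2]$. The inequality $|e^x-e^y|\le|x-y|(e^x+e^y)/2$ gives

$$(\partial_i\sqrt\psi)^2\le\tfrac14\lambda^2(\partial_i\Sigma)^2E_i\psi,\qquad|\partial_i\psi|\le e^2\lambda|\partial_i\Sigma|\psi.$$

So $\mathrm{Ent}\,\psi\le\lambda^2\mathcal E/2$ by (II). By (I) and the variational formula for entropy,

$$E[\psi W]\le\Gamma+C\sqrt{r\,\mathrm{Ent}\,\psi}\le\Gamma+C\lambda\sqrt{r\mathcal E}.$$

The product rule for $\partial_i$ gives $E[\psi\,\partial_i\nu_i]=E[\psi\epsilon_i\nu_i]-E[\nu_i\,\partial_i\psi]$. Since $\langle\epsilon,\nu\rangle\le2W$ and $\|\nu\|\le2\sqrt r$, the Cauchy–Schwarz inequality shows that

$$\sum_iE[\psi\,\partial_i\nu_i]\le2\Gamma+C\lambda\sqrt{r\mathcal E}.$$

Also $E[\psi\Sigma]\le E\Sigma$, because $\psi$ is decreasing in $\Sigma$. Inserting these bounds in (6) and solving for $\mathcal E$, we obtain

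$$\mathcal E\le B:=C_0(E\Sigma/\eta+\Gamma+\eta^2r)$$

for an absolute constant $C_0\ge1$.

We finish with Herbst's argument. The derivative of $\lambda^{-1}\log Ee^{-\lambda\Sigma}$ is $\lambda^{-2}\mathrm{Ent}\,\psi\le B/2$. Hence

$$-k-\lambda s\le\log Ee^{-\lambda\Sigma}\le-\lambda E\Sigma+\lambda^2B/2.$$

Take $\lambda=\eta/C_0$ and rearrange. ■

**Lemma 12** *Let $A\ge1$, $0<\eta\le1$, $1\le k\le L$ and $r=AL/\eta^2$. There is $C_A$, depending only on $A$, such that*

$$P\big(S_\eta\le A(\eta L+k/\eta)\ \text{ and }\ W>C_AL\,\kappa(\eta,k/L)\big)\le e^{-k}.$$

*Here $\kappa=\kappa_{\rm gen}$ in general, and one may take $\kappa=\kappa_{01}$ if $T\subset\{0,1\}^N$.*

**Proof** In this proof constants may depend on $A$. We may assume that the event $S_\eta\le A(\eta L+k/\eta)$ has probability at least $e^{-k}$. By (I), $P(W>\Gamma+C\sqrt{rk})\le e^{-k}$, and by (2), $\sqrt{rk}\le CL\kappa$. It therefore suffices to prove $\Gamma\le CL\kappa$. Note that $\Gamma\le CL/\eta$ by (5).

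*General case.* Put $\tau=\max\{\eta,\sqrt{k/L}\}$. The variable $S_\eta$ is a difference of two convex $2\sqrt r$-Lipschitz functions. So (I) and our assumption give

$$ES_\eta\le A(\eta L+k/\eta)+C\sqrt{rk}\le C\tau L/\eta.$$

Lemma 9 and $\Gamma\le CL/\eta$ now yield $\Gamma\log(e/\tau)\le CL/\eta$. This suffices, since $\tau^2\le\max\{\eta,k/L\}$.

*Binary case.* Put $s=k/\eta+\eta L+\eta\Gamma$. By Lemma 11, $ES_{\eta/2}\le Cs$. We claim that

$$\Gamma^3\le CL^2s/\eta^2.\tag{7}$$

If $\Gamma\le s$, this follows from $\Gamma\le CL/\eta$. Otherwise apply Lemma 10 with $\eta/2$ and $t=s/\Gamma$. It gives $v\le C\sqrt{s\Gamma}/\eta$, and (7) follows from (5).

Written out, (7) says $\Gamma^3\le C(L^2k/\eta^3+L^3/\eta+L^2\Gamma/\eta)$. Therefore $\Gamma\le C(L^{2/3}k^{1/3}/\eta+L/\sqrt\eta)$. ■

### 5.1. Proofs of the Theorems

We first transfer Lemma 12 to samples.

**Lemma 13** *Let $\mathcal F\subset\mathcal P$ have at most $e^L$ elements, and let $q$ minimize the risk over $\mathcal F$. Let $0<\eta\le1$ and $1\le k\le L$. Call $p\in\mathcal F$ sharp if*

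$$\Delta(p',p)\ge\frac\eta5Q(p',p)-\frac{2k}\eta\qquad\text{for all }p'\in\mathcal F.$$

*With probability at least $1-Cn^2e^{-k}$, every sharp $p$ satisfies*

$$U(p):=nD^*(q\|p)-\Delta(p,q)\le CL\,\kappa(\eta,k/L).$$

**Proof** *Localization.* Write $\bar Q=EQ$. By Bernstein's inequality and a union bound, there is an event $\mathcal A$ of probability at least $1-3e^{-L}$ on which, for all pairs in $\mathcal F$,

$$Q\le2\bar Q+CL,\qquad\bar Q\le2Q+CL,\qquad U(p)\le C\sqrt{L\bar Q(p,q)}+CL.$$

A sharp $p$ satisfies $\frac\eta5Q(p,q)-2L/\eta\le\Delta(q,p)\le U(p)$. On $\mathcal A$ it therefore belongs to the deterministic set $\mathcal F_0=\{p\in\mathcal F:\bar Q(p,q)\le C_1L/\eta^2\}$, for a suitable $C_1$.

*Symmetrization.* Take an independent second sample, and define $\Delta'$ and $\mathcal A'$ from it. Let $\mathcal B_x$ be the event that some sharp $p\in\mathcal F_0$ has $\Delta'(p,q)-\Delta(p,q)>x$. Chebyshev's inequality, applied conditionally on the first sample, gives

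$$P\big(\text{some sharp }p\in\mathcal F_0\text{ has }U(p)>x+\sqrt{2C_1L}/\eta\big)\le2P(\mathcal B_x).\tag{8}$$

Generate both samples by drawing $z_1,\dots,z_{2n}$ and then a uniform sign vector $\epsilon$ with sum zero. The first sample consists of the points with $\epsilon_i=-1$. Put $f^p=((\ell_p-\ell_q)(z_i))_{i\le2n}$. Then

$$\Delta(p,q)=\tfrac12\langle\mathbf 1-\epsilon,f^p\rangle,\qquad\Delta'(p,q)-\Delta(p,q)=\langle\epsilon,f^p\rangle.$$

On $\mathcal A\cap\mathcal A'$ we have $\|f^p-f^{p'}\|^2\le5Q(p,p')+CL$ for all pairs, and $\|f^p\|^2\le C_2L/\eta^2$ for $p\in\mathcal F_0$.

*Slicing.* For integers $|j|\le2n$ let

$$T_j=\{f^p:\ p\in\mathcal F,\ \|f^p\|^2\le C_2L/\eta^2,\ \lfloor\langle\mathbf 1,f^p\rangle\rfloor=j\}.$$

These sets do not depend on $\epsilon$. On $\mathcal B_x\cap\mathcal A\cap\mathcal A'$, some $T_j$ contains the vector $f$ of a sharp hypothesis with $\langle\epsilon,f\rangle>x$. For each $g\in T_j$, sharpness gives

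$$\tfrac12+\tfrac12\langle\epsilon,f-g\rangle\ge\frac\eta{25}\|f-g\|^2-C\eta L-\frac{2k}\eta.$$

Add this inequality for $g$ and $g'$, and use $\|g-g'\|^2\le2\|f-g\|^2+2\|f-g'\|^2$. For the set $T_j$ we obtain

$$S_{\eta/25}\le C(\eta L+k/\eta)\quad\text{and}\quad W>x.\tag{9}$$

Take $x=C_3L\kappa(\eta,k/L)$ with $C_3$ large. Under independent signs, Lemma 12 with $\eta/25$ bounds the probability of (9) by $e^{-k}$. In a classification model its binary case applies. Indeed, each coordinate of $T_j$ takes values in $\{0,1\}$ or in $\{0,-1\}$, and reflecting coordinates preserves both distances and the law of independent signs.

Conditioning on a zero sum costs a factor of at most $2n+1$. Hence $P(\mathcal B_x)\le(4n+1)(2n+1)e^{-k}+6e^{-L}$. Combine this with (8) and $\sqrt L/\eta\le2L\kappa(\eta,k/L)$. ■

**Proof of Theorems 1 and 2** Let $k_1=K+C_4\log2n$. Apply Lemma 13 to each nonempty $\mathcal P_L$ with $0\le L\le n$, each $\eta$ in the grid and each integer $k\ge k_1$, with $L+k$ in place of $L$. For large $C_4$, the failure probabilities sum to at most $e^{-K}/2$.

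Given $p$ and $\eta$, take $q=\mathrm{OPT}(p)$ and $k=\lceil\mathrm{GAIN}_\eta(p)+k_1\rceil\in[G,CG]$. By Proposition 7, $p$ is sharp in $\mathcal P_{L(p)}$. So

$$U(p)\le C\,\mathrm{PEN}_\eta(p).\tag{10}$$

If $L(p)>n$, then (10) holds trivially, because $U(p)\le2n$.

Choosing $p'=q$ and $\lambda=1$ in the gain shows that $\Delta(p,q)\le G/\eta\le2\,\mathrm{PEN}_\eta(p)$. Adding this to (10) proves Theorem 1.

Theorem 2 is also trivial for $L(p)>n$. Put $k_0=K+\log2n$. By Bernstein's inequality, with probability at least $1-e^{-K}/2$, all $q=q_L$ with $L\le n$ satisfy

$$R(q)-\hat R(q)\le C\sqrt{\hat R(q)k_0/n}+Ck_0/n.$$

We have $R(p)-\hat R(p)=R(q)-\hat R(q)+U(p)/n$ and $\hat R(q)\le\hat R(p)+U(p)/n$. The result follows from (10) and $k_0\le\mathrm{PEN}_\eta(p)$. ■

In both parts of Theorem 3 we use Poisson approximation. If finitely many outcomes have total probability $\pi$, their counts are within total variation distance $\pi$ of independent Poisson counts with the same means. This follows from $d_{TV}(\mathrm{Bin}(n,\pi),\mathrm{Poi}(n\pi))\le\pi$ (Barbour and Hall, 1984), because the conditional laws given the total agree.

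**Proof of Theorem 3(a)** Use Example 4 with $d=L$ and $m=\alpha\max\{1/\eta,\gamma^{2/3}/\eta^2\}$. Here $\alpha$ is a small absolute constant, fixed before the constants in the theorem. Thus $\alpha\kappa^2/4\le m\le\alpha\kappa^2$, and we may assume that $m$ and $d$ exceed any given constant. The non-null outcomes have probability at most $2\alpha$, so at that cost we treat their counts as independent Poisson variables.

Let $N_j$ be the count of $x_j$, and let $B_j$ be its number of ones minus its number of zeros. Put $\hat\sigma_j=\mathbf 1\{B_j>0\}$ and $h=|\hat\sigma|$.

*Breaking the ties.* Let $t_j$ be the count of $a_j$. Consider the event that

$$t_{h+1}+\dots+t_{h+u}\ge u/4\quad(1\le u\le d-h),\qquad t_h+\dots+t_{h-u+1}\le3u/4\quad(1\le u\le h).\tag{11}$$

The $t_j$ have mean $1/2$, and a random walk with positive drift stays nonnegative forever with positive probability. So, conditionally on all counts at the $x_j$, event (11) has probability at least an absolute constant $c_0>0$.

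Assume (11), and let $\sigma$ differ from $\hat\sigma$ on the set $J$. Let $J_-\subset J$ be the set where a one becomes a zero, and put $u=|\sigma|-h$. Write $B=\sum_{j\in J}|B_j|$, so that $B\ge|J_-|$. Let $H$ count the auxiliary observations on which $f_\sigma$ and $f_{\hat\sigma}$ differ, and let $\Delta=\Delta(f_\sigma,f_{\hat\sigma})$.

* If $u\ge0$, then $\Delta=B+H$ and $|J|=2|J_-|+u\le2B+4H$.
* If $u<0$, then $H\le\frac34|u|\le\frac34B$. So $\Delta=B-H\ge B/4$, and $|J|\le2B$.

In both cases

$$\sum_{j\in J}(|B_j|+1)+H\le15\Delta.$$

In particular, $f_{\hat\sigma}$ is the unique empirical minimizer. Since $Q(f_\sigma,f_{\hat\sigma})=\sum_{j\in J}N_j+H$, Proposition 7 gives, for $\eta\le1/15$,

$$\mathrm{GAIN}_\eta(f_{\hat\sigma})\le\eta^2M,\qquad M=\sum_jN_j\mathbf 1\{|B_j|+1<15\eta N_j\}.$$

*The gain when $\gamma>\eta^{3/2}$.* Given $N_j\ge1$, each value of $B_j$ has probability at most $C/\sqrt{N_j}$. At most $30\eta N_j$ values satisfy the inequality in $M$. Hence

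$$\eta^2EM\le C\eta^3d\,EN_1^{3/2}\le C\eta^3dm^{3/2}=C\alpha^{3/2}\gamma L.$$

So $\eta^2M\le\gamma L$ except with probability $C\alpha^{3/2}$.

*The gain when $\gamma\le\eta^{3/2}$.* Now $m=\alpha/\eta$. Only cells with $N_j>1/(15\eta)$ contribute to $M$, and $N\mathbf 1\{N>1/(15\eta)\}\le e^{31N-2/\eta}$. For small $\alpha$,

$$EM\le L\exp(e^{31}m-2/\eta)\le Le^{-3/(2\eta)}.$$

By assumption $\max\{1,\gamma L\}\ge Le^{-1/\eta}$. So $M<\max\{1,\gamma L\}$ except with probability $e^{-1/(2\eta)}$. Since $M$ is an integer, this implies $M\le\gamma L$, also when $\gamma=0$.

*The risk.* The Bayes classifier is $f_0$, and $nD^*(f_0\|f_{\hat\sigma})=h(\sqrt m+1/2)$. The variable $B_j$ has mean $-\sqrt m$ and variance $m$. By the central limit theorem, $P(B_j>0)\ge1/7$ for large $m$. The number of errors of $f_0$ has variance at most $dm$. By Chebyshev's inequality, except with probability $C/d$,

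$$h\ge d/8,\qquad n\hat R(f_0)\le nR(f_0)+d\sqrt m/16.$$

On (11) we have $\hat R(f_{\hat\sigma})\le\hat R(f_0)$. So both the excess risk and the gap are at least $d\sqrt m/(16n)\ge c\kappa L/n$.

Choose $\alpha$, and then the constants in the theorem, so that all exceptional probabilities sum to at most $c_0/2$. ■

**Proof of Theorem 3(b)** Use Example 5 with

$$a=\lfloor1/(24\eta)\rfloor,\qquad b=\min\{a,\lceil\gamma^{-1/2}\rceil\},\qquad d=\lfloor L/\log(b+1)\rfloor,$$

where $b=a$ if $\gamma=0$. Then $dm/n\le1/300$, all losses lie in $[0,1]$, and $ad\ge c\kappa L$. Both $a$ and $d$ may be assumed large.

Let $N_j$ be the count of $j$. Up to a constant, twice the total loss is

$$F(\theta)=\sum_j\big(\tfrac a2\theta_j^2-(N_j-m)\theta_j\big).$$

Its minimizer $\bar\theta$ over $[0,1]^d$ has coordinates $(N_j-m)/a$ clipped to $[0,1]$. A minimizer $\hat\theta$ over the grid rounds these coordinates. Put $\rho=\|\hat\theta-\bar\theta\|^2$. If $b=a$ then $\rho=0$. Otherwise $\rho\le d/(4b^2)\le\gamma L$.

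Let $e_j=(N_j-m-a)_+$ and $\delta=\theta-\hat\theta$. Expanding about $\bar\theta$ gives

$$F(\theta)-F(\bar\theta)\ge\tfrac a2\|\theta-\bar\theta\|^2+\sum_je_j(1-\theta_j),\qquad F(\hat\theta)-F(\bar\theta)=\tfrac a2\rho.$$

If $e_j>0$ then $\hat\theta_j=1$. Also $\|\theta-\bar\theta\|^2\ge\|\delta\|^2/2-\rho$. Hence

$$\Delta(\theta,\hat\theta)\ge\tfrac a8\|\delta\|^2+\tfrac12\sum_je_j\delta_j^2-\tfrac a2\rho.$$

Using $N_j\le2m+e_j$ and $dm\le n$, we also have

$$4Q(\theta,\hat\theta)\le2\sum_jN_j\delta_j^2+2n\Big(\frac{2m}n\sum_j|\delta_j|\Big)^2\le12m\|\delta\|^2+2\sum_je_j\delta_j^2.$$

Since $3\eta m\le a/8$, it follows that $\eta Q-\Delta\le a\rho/2$. By Proposition 7, $\mathrm{GAIN}_\eta(\hat\theta)\le\rho\le\gamma L$ on every sample.

The best hypothesis is $\theta=0$, and

$$nD^*(p_0\|p_{\hat\theta})=\tfrac a4\|\hat\theta\|^2\ge\tfrac a4\,\#\{j:N_j\ge m+a\}.$$

By Poisson approximation, the central limit theorem and Chebyshev's inequality, this count is at least $d/8$ with probability at least $1/2$. Finally, $\ell_0$ is constant, so $\hat R(\hat\theta)\le\hat R(0)=R(0)$. The gap is therefore at least the excess risk. ■

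## 6. Discussion and Future Work

Our bounds are certificates for the observed sample. They do not improve worst-case estimation rates, and we have not optimized their constants.

Two parameter ranges remain open for classifiers. When (1) fails, the term $K+\log2n$ dominates inside the cube root, and we do not know whether it can be moved into an additive remainder. When both $\gamma$ and $1/L$ are below $e^{-1/\eta}$, our analysis of Example 4 breaks down on unusually large tied cells. In that range $1/\eta<\log L$, so less than a logarithmic factor is at stake.

Grünwald also remarked that his empirical bound does not cover randomized classifiers. Example 5 limits what such an extension can achieve. Its losses lie in $[0,1]$, so they are the expected 0/1-losses of randomized classifiers. If the gain is computed from these expected losses, only the logarithmic improvement is possible. Whether another statistic retains the factor $\eta^{-1/2}$ for Gibbs classifiers is a natural next question.

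## References

J.-Y. Audibert. *PAC-Bayesian Statistical Learning Theory*. PhD thesis, Université Paris VI, 2004.

A. D. Barbour and P. Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, 95, 1984.

P. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. *Ann. Statist.*, 33, 2005.

S. Bobkov and F. Götze. Discrete isoperimetric and Poincaré-type inequalities. *Probab. Theory Related Fields*, 114, 1999.

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

J. Ding, R. Eldan and A. Zhai. On multiple peaks and moderate deviations for the supremum of a Gaussian field. *Ann. Probab.*, 43, 2015.

T. van Erven, P. Grünwald, N. Mehta, M. Reid and R. Williamson. Fast rates in statistical and online learning. *JMLR*, 16, 2015.

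P. Grünwald. Safe learning: bridging the gap between Bayes, MDL and statistical learning theory via empirical convexity. *COLT*, 2011.

P. Grünwald. The safe Bayesian: learning the learning rate via the mixability gap. *ALT*, 2012.

P. Grünwald and N. Mehta. Fast rates for general unbounded loss functions: from ERM to generalized Bayes. *JMLR*, 21, 2020.

S. Gutmann and Z. Maymin. Is the selected population the best? *Ann. Statist.*, 15, 1987.

K. Hung and W. Fithian. Rank verification for exponential families. *Ann. Statist.*, 47, 2019.

V. Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. *Ann. Statist.*, 34, 2006.

G. Margulis. Probabilistic characteristics of graphs with large connectivity. *Problemy Peredachi Informatsii*, 10, 1974.

P. Massart and É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.*, 34, 2006.

Z. Mhammedi, P. Grünwald and B. Guedj. PAC-Bayes un-expected Bernstein inequality. *NeurIPS*, 2019.

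E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.*, 171, 2010.

A. Sood. Powerful rank verification for multivariate Gaussian data with any covariance structure. arXiv:2503.01065, 2025.

M. Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geom. Funct. Anal.*, 3, 1993.

T. Zrnic and W. Fithian. Locally simultaneous inference. arXiv:2212.09009, 2022.

T. Zrnic and W. Fithian. A flexible defense against the winner's curse. arXiv:2411.18569, 2024.

## Appendix A. Remaining Proofs

**1. Inequality (III)** We use the tensorization method of Bobkov and Götze (1999). With $I(x)=x(1-x)$, we show that

$$I(Eh)\le E\sqrt{I(h)^2+(Mh)^2}.\tag{12}$$

For $N=1$, let $h$ take the values $x\ge y$ and put $\delta=x-y\le1$. Then

$$2I\big(\tfrac{x+y}2\big)=I(y)+I(x)+\delta^2/2\le I(y)+\sqrt{I(x)^2+\delta^2}.$$

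For the induction step, let $E'$ and $M'$ refer to the first $N-1$ coordinates. Apply the case $N=1$ to $\bar h=E'h$. By induction, $I(\bar h)\le E'\sqrt{I(h)^2+(M'h)^2}$. Also

$$(\bar h(\epsilon_N)-\bar h(-\epsilon_N))_+\le E'(h(\epsilon)-h(\epsilon^{(N)}))_+.$$

Convexity of the Euclidean norm gives (12). Hence $\mathrm{Var}\,h=I(Eh)-EI(h)\le E\,Mh$. ■

**2. Example 6** Let $m\to\infty$, $d=m^4$ and $n=2dm$, and fix a small $\delta>0$. The inputs $x_1,\dots,x_d$ have expected count $m$ and fair labels. Define $N_j$ and $B_j$ as in the proof of Theorem 3(a). An input $x_0$ has label zero, and its count $N_0$ has mean $d\,E(B_1)_++\delta d\sqrt m$. The remaining mass is on a null input.

The model carries the uniform prior. It contains the all-zero classifier $q$ and the $2^d$ classifiers with $f_\sigma(x_j)=\sigma_j$ and $f_\sigma(x_0)=1$.

The best competitor of $q$ is the majority vote $f_{\hat\sigma}$, and $\Delta(f_{\hat\sigma},q)=N_0-\sum_j(B_j)_+$. Replacing one observation changes this quantity by at most $2$. The same is true of the number of cells with any given property of $(N_j,B_j)$. Their fluctuations are therefore $O(\sqrt n)=o(d)$ in probability. Together with the central limit theorem for a single cell, this shows that with probability tending to one:

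* $\Delta(f_{\hat\sigma},q)$ lies between $\delta d\sqrt m/2$ and $2\delta d\sqrt m$;
* at least $d/3$ cells have $N_j\ge m/2$ and $B_j>0$, so $Q(f_{\hat\sigma},q)\ge n/12$;
* between $\sqrt\delta\,d/2$ and $\sqrt\delta\,d$ cells have $N_j\ge m/2$ and $|B_j|\le\sqrt{\delta m}$.

Since $Q\le n$, the first property and Proposition 7 give $\mathrm{GAIN}_\eta(q)=0$ for $\eta\le\delta/(4\sqrt m)$. At the largest such grid value, $\mathrm{PEN}_\eta(q)/n=O(m^{-3/4})=O(n^{-3/20})$.

For every $\eta$, the first two properties and Proposition 7 give, for small $\delta$,

$$\frac{\mathrm{GAIN}_\eta(q)-2\log w(q)}\eta\ge\frac{\eta n}{120}+\frac d\eta-\delta d\sqrt m\ge c\,d\sqrt m.$$

Finally, vary $\hat\sigma$ freely on the cells of the third property. All resulting classifiers are within $3\delta d\sqrt m$ errors of $q$. Their unnormalized empirical Rademacher average is at least $c\sqrt\delta\,d\sqrt m$, which exceeds this tolerance for small $\delta$. So the largest tolerance not exceeding the corresponding Rademacher average is at least $3\delta d\sqrt m$. After division by $n$, both lower bounds have order $m^{-1/2}\asymp n^{-1/10}$. ■
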